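# Lower Bounds for Decomposition Algorithms for Local Access Network Design with General Routing Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Limited Column Generation procedure designs a Local Access Telecommunication Network (LATN) on a tree with $n$ nodes by solving up to $\Theta(n^2)$ subproblems, each for one concentrator location. We ask how far this number can be reduced when the routing costs form an arbitrary table and are accessed only through a subproblem solver. For deterministic algorithms and costs of unrestricted size we give the exact answer on every tree: the procedure, rooted at a centroid, cannot be improved by a single subproblem. On a path the answer is $n+\lfloor n^2/4\rfloor$.

Both restrictions are needed. A randomized variant solves $O(n\log^2 n)$ subproblems in expectation, and on every tree it is within a factor $O(\log n)$ of the best zero-error algorithm. A deterministic variant solves $O(n\log n\log(nC))$ subproblems for integer costs in $[0,C]$. Finally, under the Strong Exponential Time Hypothesis, Cho's running time $O(n^2H)$ admits no polynomial improvement for arbitrary routing tables when the concentrator capacity $H$ is a fixed power of $n$.

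## 1 Introduction

A local access network joins customers to a switching center, usually along a tree. Its planner divides the tree into connected service areas and places a concentrator in each. Choosing even one area is a knapsack-type problem. It is therefore attractive to leave that choice to a specialized solver and to coordinate the areas by prices. The efficiency of such a decomposition depends on how often the solver is called.

The recursion for partitioning a tree into subtrees goes back to Bárány, Edmonds and Wolsey [4]; see also Aghezzaf, Magnanti and Wolsey [2]. Shaw [13] cast it as the Limited Column Generation procedure, which makes one simplex pivot per node. The pivot at node $k$ requires one subproblem for each concentrator location in the subtree $T(k)$ below $k$, so $\sum_k|T(k)|=O(n^2)$ subproblems are solved in all.

With the $O(nH)$ solver of Cho and Shaw [7], this takes $O(n^3H)$ time. Cho [6] obtained $O(n^2H)$ by keeping all the subproblems and sharing dynamic programming tables among them. His algorithm works for any table of routing costs, but the saving depends on the internals of one solver. A different recursion, due to Flippo *et al.* [9], takes $O(nH^2)$ time when the costs decompose over nodes and edges.

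We study whether the saving could instead come from solving fewer subproblems. Root the tree at a centroid, let $\lambda(r)=1+\frac12+\cdots+\frac1r$, and put

$$\sigma=\sum_k|T(k)|,\qquad \Lambda=\sum_k\lambda(|T(k)|).$$

For algorithms that learn the costs only from the solver, we prove the following.

1. The optimal worst-case number of calls for a deterministic algorithm is exactly $\sigma$, on every tree. The hard costs have $O(n\log n)$ bits.
2. The optimal worst-case expected number for a zero-error randomized algorithm lies between $\Lambda$ and $3(1+\log_2 n)\Lambda$, on every tree.
3. For integer costs in $[0,C]$, a deterministic algorithm needs only $O(n\log n\log(nC))$ calls. On a path it needs $\Omega(n\min\{n,\log C/\log n\})$ calls when $C\ge n^{18}$.

For algorithms that read the table directly, we show that Cho's bound is optimal up to subpolynomial factors under the Strong Exponential Time Hypothesis (SETH), when $H$ is a fixed power of $n$.

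All our lower bounds use general routing tables. The tables in Cho's application come from distances in the tree, and we claim no lower bound for algorithms that exploit that special form.

The closest earlier lower bounds that we know concern other problems. Klein and Young [11] bound the iterations of Dantzig–Wolfe methods for approximate packing and covering. Woodworth and Srebro [15] separate deterministic from randomized methods for sums of convex functions. On the algorithmic side, Dong *et al.* [8] minimize such sums with a number of calls nearly linear in the total number of variables of the summands. Here each of $n$ subproblems involves $n$ prices, so the corresponding measure is $n^2$. Solving only some of the subproblems is a familiar heuristic (Gamache *et al.* [10]), but we know of no earlier subquadratic guarantee for tree partitioning.

The rest of the paper proceeds as follows. Section 2 defines the model, and Section 3 constructs the hard instances. Section 4 proves the lower bounds on the number of subproblems, and Section 5 gives the algorithms. Section 6 treats running time.

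## 2 Problem Description

Let $\hat T=(V,E)$ be a tree with $n\ge2$ nodes, and let $P[i,j]$ be the path from $i$ to $j$. Serving a subtree $T$ from a *center* $i\in T$ costs $c_T^i\in\mathbb R\cup\{+\infty\}$. Singletons have finite cost. Problem $(P)$ is to partition $V$ into subtrees, and to choose their centers, at minimum total cost.

In the *LATN Design problem with general routing costs*, node $j$ has a demand $d_j$, the concentrator modules have capacities $h^1<\cdots<h^m=H$, and

$$c_T^i=\sum_{j\in T}c_{ij}+\hat F_i^t. \tag{2.1}$$

Here $t$ is the smallest module that holds the demand of $T$, and $c_T^i=+\infty$ if there is none. The routing costs $c_{ij}$ and fixed costs $\hat F_i^t$ are arbitrary nonnegative integers.

A *call* specifies a center $i$, prices $\pi\in\mathbb R^V$ and node sets $X,Y$. The solver returns an optimal subtree for the subproblem

$$\max\Big\{\sum_{j\in T}\pi_j-c_T^i\;:\;T\text{ a subtree},\ \{i\}\cup X\subseteq T\subseteq Y\Big\} \tag{2.2}$$

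and its cost, or reports that no admissible subtree has finite cost. Ties are broken by an arbitrary fixed order of the subtrees.

A *decomposition algorithm* knows $\hat T$, learns the costs only through calls, and outputs the optimal value of $(P)$. Its prices and its computation between calls are unrestricted. A *zero-error* algorithm may use random choices but is never wrong. Our own algorithms also find an optimal partition. They use only calls in which $X$ is one node and $Y$ is a subtree. For each module, such a call is the Centered Tree Knapsack Problem of [6].

In [6] the switching center must be the center of its own subtree. Our upper bounds cover this rule through infinite costs. To impose it on our hard instances, attach the switching center as an extra leaf with zero demand and zero singleton cost. Let it serve each other node at a known cost exceeding every singleton cost. It is then alone in every optimal partition, and calls centered there reveal nothing. We therefore omit it.

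We root $\hat T$ at a *centroid* $o$, that is, a node whose removal leaves components of at most $n/2$ nodes. Let $p_k$ be the predecessor of $k$, $S(k)$ its set of successors, and $T(k)$ the set consisting of $k$ and its descendants. For a subtree $T$, let $r(T)$ be its highest node, and let $\partial T$ be the set of nodes outside $T$ whose predecessor is in $T$. The optimal cost $w_k^*$ of partitioning $T(k)$ satisfies

$$w_k^*=\min_{i\in T(k)}f_i(k),\qquad f_i(k)=\min\Big\{c_T^i+\sum_{j\in\partial T}w_j^*\;:\;i\in T,\ r(T)=k\Big\}. \tag{2.3}$$

**Lemma 2.1.** *Let $s\in T(a)$, $K=P[a,s]$ and $i\in T(s)$. Suppose that $w_j^*$ is known for all $j\in T(a)\setminus K$. Given real numbers $w_k$ for $k\in K$, one call finds a node $k\in K$ maximizing $w_k-f_i(k)$, together with $f_i(k)$ and a subtree attaining it, or shows that all these $f_i(k)$ are infinite.*

Proof: Put $w_j=w_j^*$ on $T(a)\setminus K$, and put $\pi_j=w_j-\sum_{l\in S(j)}w_l$ on $T(a)$. Take $X=\{s\}$ and $Y=T(a)$. The admissible subtrees are exactly those that contain $i$ and have $r(T)\in K$. Each has $\partial T\cap K=\emptyset$, so its objective value telescopes to

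$$w_{r(T)}-\sum_{j\in\partial T}w_j^*-c_T^i.$$

Maximizing this expression gives the claim. □

Applying the lemma with $K=\{k\}$, for every $k$ in bottom-up order and every $i\in T(k)$, solves $(P)$ with $\sigma$ calls. This is Limited Column Generation rooted at $o$.

## 3 Hard Instances and a Simulated Solver

We first construct instances in which the answer to a call reports just one hidden number. We then choose these numbers so that comparisons with the reported number give little help.

The construction starts from a standard pairing of the nodes across the centroid. List the nodes so that each component of $\hat T-o$ is consecutive. Append $o$ if $n$ is even; otherwise leave it out and set $\bar o=o$. Pair each node $i$ of the list with the node $\bar i$ half the length of the list away. No component occupies more than half of the list. Hence, for $k\ne o$, every node of $T(k)$ has its partner outside $T(k)$.

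A *cell of class $k$* is a pair $(i,k)$ such that either $k=o$, or the edge $(p_k,k)$ lies on $P[i,\bar i]$. It is an *upper* cell if $i\in T(k)$, and a *lower* cell otherwise. We group the cells of class $k$ into $|T(k)|$ *units*, one for each $i\in T(k)$. The unit is $\{(i,k),(\bar i,k)\}$ if $k\ne o$, and $\{(i,o)\}$ if $k=o$. Thus there is one unit for each subproblem of Limited Column Generation.

A subtree $T\ni i$ meets $P[i,\bar i]$ in an initial segment. Put $\kappa(i,T)=o$ if $\bar i\in T$. Otherwise put $\kappa(i,T)=k$, where $(p_k,k)$ is the edge by which the path leaves $T$. Give each cell an integer value $z(i,k)\in[-M,M]$, and define

$$c_T^i=4M+2M|T|+z(i,\kappa(i,T))+4M[\bar i\in T], \tag{3.1}$$

where $[\cdot]$ is $1$ if the condition holds and $0$ otherwise.

**Lemma 3.1.** *The costs (3.1) have the form (2.1), with unit demands, one module of capacity $n$, and routing and fixed costs in $[0,8M]$. The optimal value of $(P)$ is $2Mn+8M+\zeta(z)$, where $\zeta(z)$ is the least of the following numbers: the values $z(i,o)$, and the sums of an upper and a lower cell of the same class $k\ne o$.*

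Proof: Write $P[i,\bar i]=u_0,\dots,u_q$. Let $g_j$ be the sum of the last two terms of (3.1) for $T=\{u_0,\dots,u_j\}$, and let $g_{-1}=0$. Take $\hat F_i^1=4M$, $c_{iu_j}=2M+g_j-g_{j-1}$, and routing cost $2M$ off the path. These numbers lie in $[0,8M]$ and give (3.1).

Consider a solution with $b$ subtrees, $s$ of which contain the partner of their center. It costs $2Mn+4M(b+s)$ plus $b$ cell values.

- If $b=1$, then $s=1$ and the cell is any $(i,o)$.
- If $b=2$ and $s=0$, the subtrees are some $T(k)$ and its complement. The cells are an upper and a lower cell of class $k$, and every such pair occurs.
- Otherwise $b+s\ge3$, and the cost is at least $2Mn+3M(b+s)\ge2Mn+9M$. This is no better than the first case. □

Fix a call with center $i$. Among the admissible subtrees with $\kappa(i,T)=k$, the one that the solver prefers does not depend on $z$. The call therefore assigns an offset $\theta_k$, independent of $z$, to each class having an admissible subtree. The cell $(i,k)$ with the least *total* $\theta_k+z(i,k)$ *wins*, with ties broken in an order fixed by the call. The answer is determined by the winning cell and its value. Calls with no admissible subtree reveal nothing and can be ignored.

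The values will come from nested intervals, an idea familiar from the resisting oracles of Nemirovski and Yudin [12]. Fix integers $\tau\ge1$ and $R\ge2$, and put

$$M=R^{2\tau},\qquad m_k=\min\{|T(k)|,\tau\}.$$

Let $I_{o,0}=[0,R^\tau]$, and let $I_{k,0}=[0,M]$ for $k\ne o$. For $l=1,\dots,\tau$, cut $I_{k,l-1}$ into $R$ closed intervals of equal length. Let $I_{k,l}$ be the one selected by a digit $U_{k,l}$. All digits are independent and uniform.

Each unit of class $k$ receives a *rank* in $\{1,\dots,m_k\}$. In a unit of rank $l$, the upper cell has value $\max I_{k,l}$, and the lower cell, if any, has value $-\min I_{k,l}$.

We run a given algorithm against a *simulated solver*. It keeps a level $l_k$ for each class, initially $0$. A unit and its cells are *closed* if the unit has a rank at most $l_k$, and *open* otherwise. The *proxy* of a closed cell is its value. The proxy of an open cell is the value it would have with rank $l_k+1$, and its *margin* is the length of $I_{k,l_k+1}$.

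The simulated solver selects the winner using proxies in place of values. If the winner is open, the level of its class rises to the rank of its unit. The true value of the winner is then reported. We use two rules for the ranks.

- **Rule A.** An open unit that wins receives rank $l_k+1$. When $l_k$ reaches $m_k$, or the run ends, all unranked units of class $k$ receive rank $m_k$.
- **Rule B.** Here $\tau=n$. The units of each class are ranked in advance by an independent uniform permutation of $1,\dots,|T(k)|$.

The run ends when the algorithm stops, when the answers fit no instance, or after a prescribed number $Q$ of calls. A call is *safe* if the proxy total of every competing open cell differs from every other proxy total by more than that cell's margin.

**Lemma 3.2.** *If all calls are safe, the simulated answers are the true answers for the resulting values $z$. If, in addition, a correct algorithm has stopped, then $l_k=m_k$ for every $k$.*

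Proof: In a safe call, lowering open cells from their proxies by at most their margins does not change the winner. Indeed, the winner's total does not increase, closed cells do not move, and every other open cell starts more than its margin above the winner. The intervals are nested, so the true values arise from such a lowering. This proves the first claim.

An upper and a lower cell of class $k\ne o$ sum to at least the length of $I_{k,\tau}$, which is $R^\tau$. The cells of class $o$ have values in $[\max I_{o,\tau},R^\tau]$. Hence

$$\zeta(z)\ge\max I_{o,\tau}>0.$$

Suppose that the algorithm stops with $l_k<m_k$. Then class $k$ has a unit that was open throughout and never won. Put $I=I_{k,l_k+1}$. Define $z'$ by changing the upper cell of this unit to $\min I$ and its lower cell, if any, to $-\max I$.

By nesting, at every call the new values lie below their proxies by at most their margins. So $z'$ produces the same answers as $z$. If $k\ne o$, the two new values have a negative sum. If $k=o$, the new value is less than $\max I_{o,\tau}$. In either case $\zeta(z')<\zeta(z)$, and by Lemma 3.1 the algorithm is wrong on one of the two instances. □

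**Lemma 3.3.** *Under either rule, the probability that some call is unsafe is at most $\delta=3Qn^3/R$.*

Proof: Fix a class $k$, a level $l<m_k$ and an index $t\le Q$. Fix all random choices, including those of the algorithm, except $U=U_{k,l+1}$. Let $\mathcal U$ be the set of values of $U$ for which call $t$ is made while $l_k=l$.

We claim that all values in $\mathcal U$ give the same run before call $t$. This follows by induction on the calls. While $l_k<l$, no proxy depends on $U$. While $l_k=l$, only the proxies of open cells of class $k$ depend on $U$. No such cell wins before call $t$, since that would raise $l_k$ above $l$. The winner is therefore the best of the other cells. Every reported value belongs to another class or has rank at most $l$, so it does not depend on $U$ either.

Consequently call $t$, and its proxy totals in all classes other than $k$, are the same throughout $\mathcal U$. If an open cell of class $k$ competes in this call, its proxy total moves by exactly one margin when $U$ changes by one. At most three values of $U$ bring it within one margin of any given total, and there are fewer than $n$ other totals. This cell thus makes the call unsafe with probability at most $3n/R$. There are at most $n^2Q$ triples $(k,l,t)$. □

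## 4 Lower Bounds on the Number of Subproblems

We can now prove our main result.

**Theorem 1.** *For every tree and every integer $\tau\ge1$, each deterministic decomposition algorithm makes at least*

$$\sum_k\min\{|T(k)|,\tau\}$$

*calls on some instance of the form (2.1) with routing and fixed costs at most $n^{18\tau}$. For costs of unrestricted size, the optimal worst-case number of calls is exactly $\sigma$, and Limited Column Generation rooted at a centroid attains it.*

Proof: Use Rule A with $Q=n^2$ and $R=4n^5$. The costs in Lemma 3.1 are at most $8(4n^5)^{2\tau}\le n^{18\tau}$.

Suppose that the algorithm makes fewer than $\sum_k m_k$ calls on every such instance, and note that $\sum_km_k\le Q$. Since $\delta=3/4$, some choice of digits makes all calls safe. By Lemma 3.2 the run is then a true run, so the algorithm stops, and it does so with $l_k=m_k$ for all $k$. Under Rule A each call raises $\sum_k l_k$ by at most one, a contradiction.

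Taking $\tau=n$ gives the lower bound $\sigma$. The upper bound was shown in Section 2. □

The capacity is never binding in these instances. The calls are forced by the coordination of the centers alone. On a path, $\sigma=n+\lfloor n^2/4\rfloor$, and taking $\tau=\lfloor\log C/(18\log n)\rfloor$ gives the bound for costs at most $C$ stated in Section 1.

**Theorem 2.** *Fix any tree. If a zero-error decomposition algorithm makes at most $\mu$ calls in expectation on every instance of the form (2.1), then $\mu\ge\Lambda$.*

Proof: Use Rule B, and put $\Phi=\sum_k\lambda(|T(k)|-l_k)$, with $\lambda(0)=0$. Initially $\Phi=\Lambda$.

Before a call, condition on all digits, on the algorithm's random choices, and on the run so far, including the ranks of the closed units. These determine the next call and its winning cell. Permuting the ranks of the open units within a class does not alter the run so far, so those ranks are still uniformly permuted.

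Suppose that the winner is open and its class has $r$ open units. The number left open is then uniform on $\{0,\dots,r-1\}$, and the expected decrease of $\Phi$ is

$$\lambda(r)-\frac1r\sum_{j=0}^{r-1}\lambda(j)=1.$$

If the winner is closed, $\Phi$ does not change. The expected number of simulated calls is therefore at least $\Lambda-\mathbb E[\Phi_{\rm end}]$.

A safe run is an initial part of the true run, so this expected number is at most $\mu+Q\delta$. By Markov's inequality, the true run exceeds $Q$ calls with probability at most $\mu/Q$. Lemmas 3.2 and 3.3 thus give $\Phi_{\rm end}=0$ with probability at least $1-\delta-\mu/Q$. Since $\Phi\le\Lambda$ always,

$$\mu+Q\delta\ge\Lambda\,(1-\delta-\mu/Q).$$

Let $R\to\infty$ and then $Q\to\infty$. □

## 5 Randomized and Scaled Limited Column Generation

Lemma 2.1 tests one center against a whole path of roots in a single call. We exploit this by grouping the pairs of roots and centers into batches. The batches are built from the heavy paths of Sleator and Tarjan [14]. Within a batch we use a random order, as in Chan's optimization technique [5].

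Join each non-leaf node to a successor with the largest subtree. This divides $V$ into *heavy paths*, and any path to $o$ meets at most $1+\log_2 n$ of them. For a heavy path $v_1,\dots,v_q$, listed downward, put $W_j=T(v_j)\setminus T(v_{j+1})$, where $T(v_{q+1})=\emptyset$. The *weight* of an index range $[a,b]$ is $\sum_{j=a}^b|W_j|$.

The algorithm keeps an upper bound $w_k$ on $w_k^*$, and it records one centered subtree with root $k$.

Algorithm 1. **Batched Column Generation**;

```
begin
  obtain the n singleton costs by n calls;
  for each node k do
    w_k := sum of the singleton costs over T(k);  record {k} at k;
  for each heavy path v_1,...,v_q, after all paths hanging from it, do
    Segment(1, q);
  opt_value := w_o;
end
```

Procedure 1.1 **Segment**$(a,b)$;

```
begin
  if (a <= b) then
    choose s in [a,b] so that [a,s-1] and [s+1,b] each have
      at most half the weight of [a,b];
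    Segment(s+1, b);
    Batch({v_a,...,v_s}, W_s ∪ ... ∪ W_b);
    Segment(a, s-1);
  end if
end
```

Procedure 1.2 **Batch**$(K,J)$;

```
begin
  for each i in J, in uniformly random order, do
    repeat
      find k in K maximizing w_k - f_i(k);    {comment: Lemma 2.1}
      if (f_i(k) < w_k) then
        w_k := f_i(k);  record the returned subtree at k;
      end if
    until the call makes no update;
end
```

Suppose now that the costs have the form (2.1), with routing and fixed costs in $[0,C]$ and $C\ge1$. The *scaled version* of **Batch** makes one pass through $J$, in a fixed order, for each $\Delta=2^e,2^{e-1},\dots,1$, where $2^e\le2nC<2^{e+1}$. During a pass it updates only when $w_k-f_i(k)\ge\Delta$.

**Theorem 3.** *Algorithm 1 always solves $(P)$, and its expected number of calls is at most $3(1+\log_2n)\Lambda=O(n\log^2n)$. For costs of the form (2.1) with routing and fixed costs in $[0,C]$, the scaled version solves $(P)$ deterministically with $O(n\log n\log(nC))$ calls.*

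Proof: We always have $w_k\ge w_k^*$. Whenever Lemma 2.1 applies, either version of **Batch** ends with $w_k\le f_i(k)$ for all $k\in K$ and $i\in J$.

We show by induction that, for $a\le b$, **Segment**$(a,b)$ ends with $w=w^*$ on $T(v_a)$, provided that on entry

- (i) $w=w^*$ on $T(v_a)\setminus\{v_a,\dots,v_b\}$, and
- (ii) $w_k\le f_i(k)$ for $k\in\{v_a,\dots,v_b\}$ and $i\in T(v_{b+1})$.

Both conditions hold for **Segment**$(1,q)$, and they pass to the first recursive call. After that call, Lemma 2.1 applies to the batch. After the batch, $w_k\le f_i(k)$ for all $k\in\{v_a,\dots,v_s\}$ and $i\in T(v_s)$. By (2.3), $w_{v_s}=w^*_{v_s}$. Thus (i) and (ii) hold for the second recursive call, which completes the induction.

The subtree finally recorded at $k$ attains $w_k^*$ in (2.3). This holds also when it is the initial singleton, because the partition of $T(k)$ into singletons is then optimal. An optimal partition can therefore be read off from the top down.

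Next we count batches. Weights at least halve along the recursion, so each node belongs to at most $1+\log_2n$ sets $K$. On one heavy path, a node of $W_j$ belongs to at most $1+\log_2(|T(v_1)|/|W_j|)$ sets $J$. The subtree below the top of the next heavy path toward that node lies inside $W_j$, so the logarithms telescope. Each node thus belongs to at most $1+2\log_2n$ sets $J$ in all.

A randomized batch makes $|J|$ calls, plus one for each update. The center in position $t$ updates $w_k$ at most once. It does so only if its value $f_i(k)$ is the strict minimum among the first $t$ centers, which has probability at most $1/t$. Since $J\subseteq T(k)$, the expected number of updates of $w_k$ in the batch is at most $\lambda(|T(k)|)$. As $\Lambda\ge n$, the expected total is at most

$$n+n(1+2\log_2n)+(1+\log_2n)\Lambda\le3(1+\log_2n)\Lambda.$$

In the scaled version, each pass starts with $w_k-f_i(k)<2\Delta$ for all $k\in K$ and $i\in J$. For the first pass this follows from $w_k\le2nC$. For later passes it follows from the stopping rule of the preceding pass, since $w$ never increases. Each $w_k$ is therefore updated at most once per pass, and a pass makes at most $|J|+|K|$ calls. Summing over passes and batches gives the bound. □

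## 6 A Lower Bound on the Running Time

We now let the algorithm read the whole table $(c_{ij})$. Hardness of knapsack-type problems has often been based on the $(\min,+)$-convolution hypothesis, which Alman and Vassilevska Williams [3] have refuted. Their work does not affect SETH, which asserts that no single $\varepsilon>0$ gives $O((2-\varepsilon)^v)$-time algorithms for $k$-SAT on $v$ variables for all $k$.

We use the Direct-OR theorem of Abboud, Bringmann, Hermelin and Shabtay [1]:

*Assume SETH. For all $\gamma,\varepsilon>0$ there is a constant $A$ such that no $O(N^{1+\gamma-\varepsilon})$-time algorithm decides whether at least one of $N$ given Subset Sum instances is solvable, where each has target $O(N^\gamma)$ and at most $A\log N$ numbers.*

Our task is to fit $N$ instances into about $\sqrt N$ nodes. Each branch of the tree will hold powers of two, from which different centers assemble different instances.

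**Theorem 4.** *Assume SETH, and let $\alpha,\varepsilon>0$. No algorithm solves the LATN Design problem with general routing costs and $H\le n^\alpha$ in $O(n^{2+\alpha-\varepsilon})$ time. This holds even with one module, zero fixed costs and routing costs at most $H$.*

Proof: We may assume $\varepsilon\le\alpha$. Take $\gamma=\alpha/2$ and $q=\lceil\sqrt N\rceil$. Repeating instances if necessary, index them by $(a,b)\in\{1,\dots,q\}^2$. Let $B=2^\beta\ge2$ be the least power of two exceeding every target $t^{ab}$.

Discard numbers larger than their target, and pad with zeros, so that each instance has numbers $s_1^{ab},\dots,s_L^{ab}<B$ with $L=O(\log q)$. Put $s_0^{ab}=B-1-t^{ab}$. Instance $(a,b)$ is solvable exactly when some set of indices containing $0$ gives the sum $B-1$.

The tree has a hub adjacent to nodes $x_1,\dots,x_q$ and $y_1,\dots,y_q$. Each $y_b$ has *item* successors $(b,l)$ for $0\le l\le L$. Each item has leaves $(b,l,j)$ for $0\le j<\beta$. With $D=L+4$, node $y_b$ has demand $DB$, leaf $(b,l,j)$ has demand $D2^j$, and every other node has demand $1$.

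Put $H=2DB-1$, and attach further unit-demand leaves to the hub until $H\le n^\alpha$. Since $H=O(q^\alpha\log q)$, we have $n=q(\log q)^{O(1)}$.

Set $c_{ij}=B-g_{ij}$, where the *profit* $g_{ij}$ is $0$ for $j=i$ and $-1$ for $j\ne i$, with the following exceptions when $i=x_a$.

- The hub has profit $0$, and $y_b$ has profit $1-B$.
- Item $(b,l)$ has profit $[l=0]$ minus the number of ones in the binary expansion of $s_l^{ab}$.
- Leaf $(b,l,j)$ has profit $2^j+1$ if bit $j$ of $s_l^{ab}$ is one. We then call the leaf *wanted*.

All routing costs lie in $[0,2B]$. Singletons are feasible and have profit zero. Hence the optimal value is below $nB$ exactly when some feasible centered subtree has positive profit.

Such a subtree must have a center $x_a$ and contain some $y_b$. By the capacity, it contains only one such node. Let $Z$ be the sum of $2^j$ over its wanted leaves; the capacity gives $Z\le B-1$. Let $e_1$ count the omitted wanted leaves of its items. Let $e_2$ count its nodes that have the default profit $-1$. The profit of the subtree is

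$$1-(B-1-Z)-[\text{item }(b,0)\text{ is omitted}]-e_1-e_2.$$

This is positive only if all four subtracted terms vanish, in which case the chosen items solve instance $(a,b)$. Conversely, a solution of that instance gives a subtree of profit $1$ and demand at most $DB+D(B-1)+L+3=H$.

The table is built in $O(n^2)$ time. The assumed algorithm would therefore decide the OR in $O(N^{1+\gamma-\varepsilon/3})$ time, contradicting the Direct-OR theorem. □

Cho [6] closes by suggesting that $O(nH)$ may be the best bound for the Tree Knapsack Problem. Under SETH, and up to subpolynomial factors, this follows almost directly from [1]. The construction above with one center and $N$ branches excludes time $O(n^{1+\alpha-\varepsilon})$ for $H\le n^\alpha$ and profits of both signs.

## 7 Conclusions

Rooted at a centroid, Limited Column Generation is an exactly optimal deterministic decomposition for general routing costs of unrestricted size. Its quadratic number of subproblems becomes nearly linear once randomization is allowed or the costs are polynomially bounded, whichever exact solver is used. Table 1 shows the bounds for a path.

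Table 1. Worst-case number of calls on a path with general routing costs

| Algorithm | Lower bound | Upper bound |
|---|---|---|
| Deterministic | $n+\lfloor n^2/4\rfloor$ | $n+\lfloor n^2/4\rfloor$ |
| Deterministic, costs at most $C$, where $C\ge n^{18}$ | $\Omega(n\min\{n,\log C/\log n\})$ | $O(n\min\{n,\log n\log C\})$ |
| Zero-error, in expectation | $n\ln n-O(n)$ | $O(n\log^2n)$ |

The logarithmic gaps in the last two rows remain open, as does the extension of Theorem 2 to algorithms that may err with small probability.
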